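\documentclass[12pt]{article}

\usepackage[leqno]{amsmath}
\usepackage{amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{co}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bbR}{{\mathbb R}}
\newcommand{\bbE}{{\mathbb E}}
\newcommand{\calC}{{\mathcal C}}
\newcommand{\calS}{{\mathcal S}}
\newcommand{\calT}{{\mathcal T}}
\newcommand{\calW}{{\mathcal W}}
\newcommand{\calX}{{\mathcal X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Marginal equivalence for samples of any size\\
under the group of monotone transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Marginal equivalence of Bayesian models is usually obtained by integrating
over a locally compact group. For independent real observations with an
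arbitrary density, this works only in very small samples. We consider the
group of smooth increasing transformations of the line, which has no Haar
measure. We prove that for every $n$ it carries a $\sigma$-finite prior under
which the image of $n$ ordered points has the same finite density, wherever
the points are. Under this prior all absolutely continuous models for a
random sample of size $n$ are marginally equivalent, and the integrated
likelihood of every transformation model is exactly proportional to its rank
likelihood. In particular, Cox's partial likelihood (under progressive
Type~II censoring) and Hill's predictive rule $A_{(n)}$ follow from Bayes'
formula with a countably additive prior fixed before sampling. We also show
that such a prior must be improper and must depend on $n$. The construction
uses triangulations of cyclic polytopes.

\smallskip
\noindent
{\it Key words}:
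cyclic polytope, group invariance, Hill's $A_{(n)}$, improper prior,
marginal equivalence, partial likelihood, rank likelihood.

\smallskip
\noindent
{\it MSC2020}: 62F15, 62A01, 62G30, 52B11.
\end{abstract}

\section{Introduction}

Marginal equivalence is an exact form of Bayesian robustness. It holds for two
models when, after the nuisance parameter has been integrated out, they assign
the same measure to the data and the parameter of interest
(Osiewalski and Steel \cite{OS93b}). This paper establishes it for independent
samples of any size, with an unknown increasing transformation as the nuisance
parameter.

Osiewalski and Steel \cite{OS93a} proved marginal equivalence for elliptical
distributions, and Fern\'andez, Osiewalski and Steel \cite{FOS95} for
$v$-spherical distributions. Kamiya \cite{Kam14} showed that the mechanism is
general: a relatively invariant prior on a locally compact group removes the
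dependence on a density generator that lives on the orbits. In these results
the whole data set is one draw from the generator. To treat $n$ independent
observations with an arbitrary common density in the same way, one needs a
group whose orbits in $\bbR^n$ are open. The location-scale group serves for
$n=2$, where the marginal density is $1/(2|x_1-x_2|)$ for every error density
(Berger, Pericchi and Varshavsky \cite{BPV98}). Fractional linear maps, which
are not monotone on the line, serve for $n=3$. No Lie group goes further,
because one acting faithfully and transitively on the line or the circle has
dimension at most three.

The group of all increasing transformations has open orbits for every $n$, but
it is not locally compact. Its maximal invariant is the vector of ranks, whose
probability is widely used as a likelihood in Bayesian work
(Pettitt \cite{Pet82}, Hoff \cite{Hof07}, Hoff and Basu \cite{HB26}). The best
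known case is the partial likelihood of Cox \cite{Cox72}; see Kalbfleisch and
Prentice \cite{KP73}. Bayesian derivations of the partial likelihood use limits
and approximations with diffuse gamma process priors
(Kalbfleisch \cite{Kal78}, Sinha, Ibrahim and Chen \cite{SIC03}), or a prior
placed on the observed failure times (Kim and Lee \cite{KL03}).

The same difficulty appears in prediction. Jeffreys \cite{Jef32} related the
prior $d\mu\,d\sigma/\sigma$ to the rule that a third observation falls between
the first two with probability $1/3$. Hill \cite{Hil68} studied the general
rule $A_{(n)}$, which gives probability $1/(n+1)$ to each gap between $n$
observations, and showed that no countably additive probability model satisfies
it. Finitely additive models were found by Lane and Sudderth \cite{LS78} and
Hill \cite{Hil93}. The rule underlies conformal prediction, and its relation to
Bayesian inference is again under discussion (Datta et al.\ \cite{DPSZ25},
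Bissiri, Holmes and Walker \cite{BHW26}). The nearest mathematical result to
ours that we know is approximate. Gravin, Sun and Tang \cite{GST22} construct
random increasing finite sequences whose subsequences of equal length have
distributions within $\varepsilon$ of each other in total variation.

We show that an exact solution exists. For each $n$ we construct a
$\sigma$-finite measure on the increasing $C^\infty$ diffeomorphisms of $\bbR$
that does for $n$ observations what $d\mu\,d\sigma/\sigma$ does for two. It
depends on neither the data, the covariates nor the density generator. It gives
marginal equivalence, the rank likelihood and $A_{(n)}$ simultaneously, with
finite marginal densities and without passage to a limit. We know of no earlier
prior with these properties for any $n\ge3$.

Section \ref{sec:models} defines the sampling models, and Section
\ref{sec:prior} constructs the prior. Section \ref{sec:ME} derives marginal
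equivalence and shows that impropriety and dependence on $n$ cannot be avoided.
Section \ref{sec:examples} treats proportional hazards, copulas and prediction.
Section \ref{sec:remarks} discusses the scope of the results.

\section{Sampling models}
\label{sec:models}

Let $G$ be the group of increasing $C^\infty$ diffeomorphisms of $\bbR$. With
the topology of locally uniform convergence of all derivatives, it is a
separable metrizable topological group. It acts on vectors coordinatewise, and
we write
\[
gx:=(g(x_1),\ldots,g(x_n)),\qquad J_g(x):=\prod_{i=1}^n g'(x_i).
\]
Let $\calX_*$ be the set of points of $\bbR^n$ with distinct coordinates, and
put
\[
\calW:=\{x\in\bbR^n: x_1<\cdots<x_n\}.
\]
For $x\in\calX_*$, let $r(x)\in\calW$ be the vector of order statistics and
$z(x)$ the vector of ranks. Then $r(gx)=gr(x)$, and $z(x)$ is a maximal
invariant. In contrast to the setting of \cite{Kam14}, the action is not free
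and the stabilizers are infinite dimensional.

By a \emph{generator} we mean a jointly measurable family
$f=(f_\theta)_{\theta\in\Theta}$ of probability densities on $\bbR^n$. We
observe $x=gu$, where $u\sim f_\theta$. The sampling density is
\begin{equation}
\label{eq:model}
p(x\mid\theta,g;f)=f_\theta(g^{-1}x)\,J_{g^{-1}}(x),
\qquad \theta\in\Theta,\ g\in G.
\end{equation}
The parameter of interest is $\theta$, and $g$ is a nuisance parameter. The
\emph{rank likelihood} is
\[
L(z\mid\theta;f):=\int_{\{u:\,z(u)=z\}}f_\theta(u)\,du .
\]
A random sample corresponds to $f_\theta(u)=\prod_i f_0(u_i)$ for a density
$f_0$ on $\bbR$. A linear transformation model with covariates $v_i$
corresponds to $f_\theta(u)=\prod_i f_0(u_i-\theta^Tv_i)$.

\begin{example}
\label{ex:v}
Let $v:\bbR^k\setminus\{0\}\to(0,\infty)$ be continuous and positively
homogeneous of degree one. Let $y_1,\ldots,y_n$ be independent with a common
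$v$-spherical density, that is, a function of $v(y-\mu)$. The log radius
$\log v(y_i-\mu)$ has some density $f_0$ and is independent of the direction of
$y_i-\mu$. Now distort all the log radii by the same $g\in G$ and keep the
directions. Translations $g$ give the usual scale parameter. In polar
coordinates one finds that the distorted sample has density
\begin{equation}
\label{eq:v}
\Big\{\prod_{i=1}^n f_0(g^{-1}(x_i))\Big\}J_{g^{-1}}(x)
\prod_{i=1}^n\frac{1}{\omega_v\,v(y_i-\mu)^k},
\qquad x_i:=\log v(y_i-\mu),
\end{equation}
where $\omega_v:=k\vol\{v\le1\}$.
\end{example}

\section{A substitute for Haar measure}
\label{sec:prior}

The following theorem is the main result.

\begin{theorem}
\label{th:main}
For every $n\ge1$ there are a $\sigma$-finite Borel measure $\Pi_n$ on $G$ and
a continuous function $m_n:\calW\to(0,\infty)$ such that, for every Borel
function $\varphi\ge0$ on $\calW$,
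\begin{align}
\int_G\varphi(gu)\,\Pi_n(dg)&=\int_\calW\varphi(y)\,m_n(y)\,dy
&&\text{for all }u\in\calW,\label{eq:a}\\
\int_G\varphi(g^{-1}x)J_{g^{-1}}(x)\,\Pi_n(dg)&=m_n(x)\int_\calW\varphi(u)\,du
&&\text{for all }x\in\calW.\label{eq:b}
\end{align}
Moreover, $\Pi_n$ can be chosen positive on every nonempty open subset of $G$.
\end{theorem}

For $n=1$, Lebesgue measure on the translations satisfies \eqref{eq:a} and
\eqref{eq:b} with $m_1=1$. For $n=2$, the measure $d\mu\,d\sigma/\sigma$ on the
maps $t\mapsto\mu+\sigma t$ satisfies them with $m_2(x)=1/(x_2-x_1)$. In
Subsections \ref{sec:tri}--\ref{sec:replace} we assume $n\ge2$.

Put
\[
\calS:=\{s\in\bbR^{n+1}: s_0<\cdots<s_n\},\qquad
B_s(u):=\prod_{i=1}^n 1(s_{i-1}<u_i<s_i).
\]
The idea of the proof is as follows. For $s\in\calS$ and $y\in\calW$, take the
step function equal to $y_i$ on $(s_{i-1},s_i)$ and infinite outside
$[s_0,s_n]$. It sends a generic $u\in\calW$ to $y$ if $B_s(u)=1$, and to a
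point outside $\calW$ otherwise. We find families of boxes $\{B_s=1\}$ that
tile $\calW$. Summing over the tiles and integrating over $y$ gives
\eqref{eq:a}, but for a measure on step functions. We then replace the step
functions by diffeomorphisms, one finite piece of the measure at a time. Each
replacement causes an error, which we make independent of $u$ by adding new
step functions. These are replaced in their turn. The main task is to make the
corrections summable.

All functions below are Borel, and relations between densities are understood
almost everywhere. For $\lambda$ on $\calS$ we write
\[
B\lambda(u):=\int_\calS B_s(u)\lambda(s)\,ds .
\]
For $\lambda$ on $\calS\times\calW$ we define $B\lambda(u,x)$ in the same way,
with $x$ held fixed.

\subsection{Triangulations of cyclic polytopes}
\label{sec:tri}

For a finite set $V\subset\bbR$ with at least $n+1$ points, the cyclic polytope
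$C(V)$ is the convex hull of $\{(v,v^2,\ldots,v^n):v\in V\}$. We identify
$s\in\calS$ with the $n$-simplex $C(\{s_0,\ldots,s_n\})$. A
\emph{triangulation of $V$} is a triangulation of $C(V)$ into such simplices
with $s_0,\ldots,s_n\in V$. We use three standard facts (De Loera, Rambau and
Santos \cite[Chapters 2, 4 and 6]{DRS10}).
\begin{itemize}
\item[(T1)] An increasing bijection $V\to V'$ carries triangulations of $V$ to
triangulations of $V'$. (The signs of the Vandermonde determinants are
unchanged.)
\item[(T2)] For $v\notin V$, each triangulation of $V$ is contained in one of
$V\cup\{v\}$. (The new point lies outside $C(V)$ and is joined to the facets
visible from it.)
\item[(T3)] Given $\omega:V\to\bbR$, there is a triangulation of $V$ containing
every $s\in\calS\cap V^{n+1}$ for which some polynomial of degree at most $n$
equals $\omega$ at $s_0,\ldots,s_n$ and is strictly smaller than $\omega$ on
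the rest of $V$. (Take the regular triangulation given by a small generic
perturbation of $\omega$.)
\end{itemize}
Part (i) of the next lemma is a form of the contraction of triangulations
familiar in this subject; compare Rambau \cite{Ram97}.

\begin{lemma}
\label{lem:tri}
{\rm (i)} Let $\calT$ be a triangulation of $V$ and let $u\in\calW$. Suppose no
$u_i$ lies in $V$, and each of the $n+1$ components of
$\bbR\setminus\{u_1,\ldots,u_n\}$ meets $V$. Then
$\sum_{s\in\calT}B_s(u)=1$.

{\rm (ii)} Let $I\subseteq\{0,\ldots,n\}$ consist of at least two consecutive
indices. Suppose $s^1,\ldots,s^N\in\calS$ agree in all coordinates outside $I$,
and the intervals $[\min_{i\in I}s^k_i,\max_{i\in I}s^k_i]$, $1\le k\le N$, are
pairwise disjoint. Then some triangulation of the set $V$ of all their
coordinates contains $s^1,\ldots,s^N$.
\end{lemma}

\begin{proof}
(i) Number the components $0,\ldots,n$ from the left. Move the points of $V$,
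preserving their order, so that those in the $i$th component tend to $i$. By
(T1), the volumes of the simplices of $\calT$ always add up to the volume of
the polytope. The latter tends to $\Delta:=\vol C(\{0,\ldots,n\})>0$. The
volume of a simplex $s$ tends to $\Delta$ if it started with one vertex in each
component, that is, if $B_s(u)=1$. Otherwise it tends to zero. Hence
$\Delta\sum_sB_s(u)=\Delta$.

(ii) The $N$ intervals lie in one gap between the common coordinates. Let
$Q(v):=\pm\prod_{i\notin I}(v-s^1_i)$, with the sign that makes $Q$ positive on
this gap. Then $\deg Q\le n-1$. Take a convex piecewise linear function with
exactly one breakpoint strictly between each two neighbouring intervals. Its
pieces are affine functions $\ell_1,\ldots,\ell_N$ such that $\ell_k$ is
strictly the largest on the $k$th interval. Put $\omega:=\max_kQ\ell_k$. On $V$
we have $Q\ell_k\le\omega$, with equality exactly at the coordinates of $s^k$.
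Now apply (T3).
\end{proof}

\subsection{Majorants}

Let $j:\{0,\ldots,n\}\to\{0,\ldots,n\}$ be nondecreasing and let $\eta>0$. For
independent standard normal vectors $s,t\in\bbR^{n+1}$, consider
\begin{equation}
\label{eq:cluster}
(s_{j(0)}+\eta t_0,\ldots,s_{j(n)}+\eta t_n).
\end{equation}
Denote by $\gamma_{j,\eta}$ the restriction to $\calS$ of the density of this
vector. The integral of $\gamma_{j,\eta}$ does not tend to zero with $\eta$, so
part (iii) below does not follow from part (i).

\begin{lemma}
\label{lem:major}
{\rm (i)} For every integrable $\lambda\ge0$ on $\calS$ there is $w\ge\lambda$
such that $Bw$ is the constant $\int\lambda$.

{\rm (ii)} For every $\lambda\ge0$ on $\calS\times\calW$ there is
$w\ge\lambda$ such that $Bw(u,x)=\int_\calS\lambda(s,x)\,ds$.

{\rm (iii)} Suppose $j$ is not the identity, and let $\varepsilon>0$. For all
sufficiently small $\eta$ there is $w\ge\gamma_{j,\eta}$ such that $Bw$ is a
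constant less than $\varepsilon$.
\end{lemma}

\begin{proof}
We begin with a construction used in all three parts. Take finitely many real
random variables with a joint density. Let $\calC\subset\calS$ be a random
finite set whose members have their coordinates among these variables. Suppose
$\calC$ is always either empty or contained in a triangulation of the set of
its coordinates. By (T1) we may choose this triangulation by a rule depending
only on the order pattern, so the choice is measurable. Add independent
standard normal points one at a time, extending the triangulation by (T2). If
$\calC$ is empty, start with the simplex formed by the first $n+1$ new points.
Let $\calT$ be the union of these increasing triangulations. By Lemma
\ref{lem:tri}(i), for each $u\in\calW$,
\begin{equation}
\label{eq:tile}
\sum_{s\in\calT}B_s(u)=1\quad\text{almost surely}.
\end{equation}
Each member of $\calT$ is obtained by sorting one of countably many
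$(n+1)$-tuples of our variables, and each such tuple has a density. So the mean
measure $\bbE\sum_{s\in\calT}\delta_s$ has a density $w$. It majorizes the
density of the mean measure of $\calC$, and $Bw=1$ by \eqref{eq:tile}.

(i) We may assume $\int\lambda=1$. Take $\calC=\{s\}$ with $s\sim\lambda$.

(ii) Since $\lambda$ is a countable sum of nonnegative integrable functions, we
may again assume $\int\lambda=1$. Draw $(s,x)\sim\lambda$ and take
$\calC=\{s\}$. As before, $\bbE\sum_{s'\in\calT}\delta_{(s',x)}$ has a density
$w\ge\lambda$. By \eqref{eq:tile}, $Bw(u,\cdot)$ is the marginal density of
$x$.

(iii) A nondecreasing $j$ other than the identity is not injective. Choose $l$
such that $I:=j^{-1}(l)$ has at least two elements, and choose
$N>2/\varepsilon$. Form $N$ copies $\sigma^1,\ldots,\sigma^N$ of
\eqref{eq:cluster} by drawing $s_l$ and $(t_i)_{i\in I}$ afresh for each copy
and sharing all other variables. The resulting coordinates, with the shared
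ones counted once, have a joint density, since each contains its own
independent term $\eta t_i$.

Let $E$ be the event that the $N$ intervals spanned by
$(\sigma^k_i)_{i\in I}$ are pairwise disjoint. As $\eta\to0$ these intervals
shrink to $N$ independent normal points, so $P(E)\to1$. On $E$, let $\calC$
consist of those $\sigma^k$ that lie in $\calS$. Off $E$, let $\calC$ be empty.
By Lemma \ref{lem:tri}(ii), the construction applies. The mean measure of
$\calC$ has density $N\gamma'$, where
\[
0\le\gamma'\le\gamma_{j,\eta},\qquad
\int(\gamma_{j,\eta}-\gamma')\le1-P(E).
\]
Thus $\gamma'$ has a majorant $w'$ with $Bw'=1/N$. By (i),
$\gamma_{j,\eta}-\gamma'$ has a majorant $w''$ with $Bw''$ constant and at most
$1-P(E)$. Take $w=w'+w''$.
\end{proof}

\subsection{Random diffeomorphisms near the identity}

Choose $C^\infty$ functions $\psi_1,\psi_2,\ldots$ with compact support such
that, for each point of $\bbR$ and each neighbourhood of it, some $\psi_l$ is
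supported in the neighbourhood and is a positive constant near the point.
Rescale them so that $\sup|\psi_l^{(d)}|\le2^{-l-1}$ for $0\le d\le l$. Let
$\xi_1,\xi_2,\ldots$ be independent with a common $C^\infty$ density supported
in $[-1,1]$. For $0<\delta\le1$ put
\[
A_\delta(t):=t+\delta\sum_{l\ge1}\xi_l\psi_l(t).
\]
Then $A_\delta\in G$, each derivative of $A_\delta$ has a deterministic bound,
and
\begin{equation}
\label{eq:near}
|A_\delta(t)-t|\le\delta/2,\qquad |A_\delta'(t)-1|\le\delta/2 .
\end{equation}

\begin{lemma}
\label{lem:smooth}
For each $y\in\calW$ the vector $A_\delta y$ has a density $a_\delta(y,\cdot)$,
with $a_\delta\in C^\infty(\calW\times\calW)$. There is a real function
$\kappa_\delta$ on $\calS\times\calW$, integrable on $\calS\times K$ for every
compact $K\subset\calW$, such that
\begin{equation}
\label{eq:kappa}
a_\delta(y,x)=\int_\calS B_t(y)\,\kappa_\delta(t,x)\,dt,\qquad y,x\in\calW.
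\end{equation}
\end{lemma}

\begin{proof}
Fix $y^0\in\calW$. Choose $l_1,\ldots,l_n$ such that $\psi_{l_i}$ is a constant
$b_i>0$ near $y^0_i$ and vanishes near the other coordinates of $y^0$. Let
$\tilde A$ be $A_\delta$ with these $n$ terms omitted. For $y$ near $y^0$ we
have $A_\delta(y_i)=\tilde A(y_i)+\delta b_i\xi_{l_i}$. Hence
\[
a_\delta(y,x)=\bbE\prod_{i=1}^np_i(x_i-\tilde A(y_i)),
\]
where $p_i$ is the density of $\delta b_i\xi_{l_i}$. Differentiation under the
expectation shows that $a_\delta$ is smooth. By \eqref{eq:near},
$a_\delta(y,x)=0$ unless, for all $i$,
\begin{equation}
\label{eq:support}
|x_i-y_i|\le\frac12,\qquad
\frac12\le\frac{x_{i+1}-x_i}{y_{i+1}-y_i}\le\frac32 .
\end{equation}
If either of $x,y$ stays in a compact subset of $\calW$, then
\eqref{eq:support} confines the other to a compact subset of $\calW$.

Fix $x$, and extend $h_x:=a_\delta(\cdot,x)$ by zero to a smooth function on
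$\bbR^n$. With $y_{n+1}:=\infty$, the integral of
$\partial_1\cdots\partial_nh_x$ over $\prod_i(y_i,y_{i+1})$ is the alternating
sum of $h_x$ over the corners. Every corner other than $y$ has two equal
coordinates or an infinite one. So the integral is $(-1)^nh_x(y)$. Also,
$h_x(y)\ne0$ implies $y_1>x_1-1$. Therefore \eqref{eq:kappa} holds with
\[
\kappa_\delta(t,x):=(-1)^n\,1(x_1-2<t_0<x_1-1)\,
(\partial_1\cdots\partial_nh_x)(t_1,\ldots,t_n).
\]
On $\calS\times K$ this function is bounded and has bounded support.
\end{proof}

\subsection{Replacing step functions by diffeomorphisms}
\label{sec:replace}

We say that a measure $\Pi$ on $G$ has \emph{kernel} $q$ if
\[
\int_G\int_\calW\Psi(u,gu)\,du\,\Pi(dg)
=\int_{\calW\times\calW}\Psi(u,x)\,q(u,x)\,du\,dx
\quad\text{for all }\Psi\ge0 .
\]
We seek a measure whose kernel depends on $x$ alone. In the next lemma, $\nu$
is the piece of a measure on step functions that is being replaced, and $\nu'$
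describes the new step functions.

\begin{lemma}
\label{lem:replace}
Let $\nu\ge0$ be integrable on $\calS\times\calW$, let $K\subset\calW$ be
compact, and let $\varepsilon>0$. There are a finite measure $\Pi$ on $G$ with
a kernel $q$, a function $\nu'\ge0$ on $\calS\times\calW$, and a locally
integrable function $c=c(x)\ge0$ on $\calW$ such that
\begin{equation}
\label{eq:replace}
q+B\nu'=B\nu+c,\qquad B\nu'\le2c,\qquad\int_Kc(x)\,dx<\varepsilon .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the measure.} Fix a nondecreasing $C^\infty$ function $H$ equal
to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. For
$(s,y)\in\calS\times\calW$ and $\eta>0$, define $T=T_{s,y,\eta}\in G$ by
\[
T(\tau):=\eta\tau+s_0+\sum_{i=1}^n(s_i-s_{i-1})\,
H\Big(\frac{\tau-y_i}{\eta}\Big).
\]
Let $\Pi$ be the image, under $(s,y,A_\delta)\mapsto A_\delta\circ T^{-1}$, of
the product of $\nu(s,y)\,ds\,dy$ and the law of $A_\delta$. The numbers
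$\delta$ and $\eta$ will be chosen below. By \eqref{eq:kappa} and the identity
$B_t(T^{-1}u)=B_{Tt}(u)$, the kernel of $\Pi$ is
\begin{align*}
q(u,x)&=\int a_\delta(T^{-1}u,x)\,\nu(s,y)\,ds\,dy\\
&=\int B_{Tt}(u)\,\kappa_\delta(t,x)\,\nu(s,y)\,ds\,dy\,dt .
\end{align*}
Put $\rho:=\nu(s,y)\kappa_\delta(t,x)\,ds\,dy\,dt\,dx$. This is a finite signed
measure when $x$ is restricted to any compact subset of $\calW$. Its image
under $(s,y,t,x)\mapsto(Tt,x)$ has a density $\lambda_\eta$ on
$\calS\times\calW$, because $t\mapsto Tt$ is nonsingular for fixed $(s,y)$.
Thus
\begin{equation}
\label{eq:q}
q=B\lambda_\eta,
\end{equation}
and $\int|\lambda_\eta(s,x)|\,ds$ is locally integrable in $x$.

\emph{Step 2: splitting $\lambda_\eta$.} Write $\|\cdot\|$ for the norm of
$L^1(\calS\times K)$. Let
\[
j_y(\tau):=\#\{i:y_i<\tau\},\qquad T^0(\tau):=\eta\tau+s_{j_y(\tau)} .
\]
The map $T^0$ is strictly increasing and piecewise affine. It agrees with $T$
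at distance more than $\eta$ from the $y_i$. Define $\lambda^0_\eta$ as we
defined $\lambda_\eta$, with $T^0$ in place of $T$. For fixed $\delta$,
\begin{equation}
\label{eq:e1}
\|\lambda_\eta-\lambda^0_\eta\|
\le2|\rho|\big\{x\in K,\ \min_{i,l}|t_i-y_l|\le\eta\big\}\to0
\qquad(\eta\to0).
\end{equation}
Split $\rho$ according to the nondecreasing map $j:i\mapsto j_y(t_i)$. This
gives a finite sum $\lambda^0_\eta=\sum_j\lambda^j_\eta$.

\emph{Step 3: the main term.} Up to a null set, $j$ is the identity exactly
when $B_t(y)=1$, and then $T^0t=s+\eta t$. With $\nu$ extended by zero,
\[
\lambda^{\rm id}_\eta(s,x)
=\int\nu(s-\eta t,y)\,B_t(y)\,\kappa_\delta(t,x)\,dt\,dy .
\]
Put $\nu_\delta(s,x):=\int\nu(s,y)a_\delta(y,x)\,dy$. Continuity of
translation in $L^1$, dominated convergence and \eqref{eq:kappa} give, for
fixed $\delta$,
\begin{equation}
\label{eq:e2}
\|\lambda^{\rm id}_\eta-\nu_\delta\|\to0\qquad(\eta\to0).
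\end{equation}
Moreover,
\begin{equation}
\label{eq:e3}
\|\nu_\delta-\nu\|\to0\qquad(\delta\to0).
\end{equation}
Indeed, $\nu_\delta(s,x)=\bbE[\nu(s,A_\delta^{-1}x)J_{A_\delta^{-1}}(x)]$, so
\eqref{eq:e3} follows from \eqref{eq:near} when $\nu$ is continuous with
compact support. The general case follows because $\nu\mapsto\nu_\delta$ is a
contraction of $L^1(\calS\times\calW)$.

\emph{Step 4: the other terms.} Let $\bar\nu(s):=\int\nu(s,y)\,dy$, and let
$\phi$ be the standard normal density on $\bbR^{n+1}$. For $M>0$ put
\[
R_M(s,t,x):=\big(\bar\nu(s)|\kappa_\delta(t,x)|-M\phi(s)\phi(t)\big)_+,
\qquad (s,t,x)\in\calS\times\calS\times K .
\]
This function does not involve $\eta$. For fixed $\delta$, dominated
convergence gives $\int R_M\to0$ as $M\to\infty$. On the part of $\rho$ with
pattern $j$, the vector $T^0t$ is given by formula \eqref{eq:cluster}. Taking
images under that map, we obtain on $\calS\times K$
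\begin{equation}
\label{eq:e4}
|\lambda^j_\eta(s,x)|\le M\gamma_{j,\eta}(s)+R^j_\eta(s,x),
\qquad R^j_\eta\ge0,\quad\|R^j_\eta\|\le\int R_M .
\end{equation}

\emph{Step 5: the correction.} Let $e:=\lambda_\eta-\nu$. Choose first $\delta$
small, then $M$ large, and then $\eta$ small. By
\eqref{eq:e1}--\eqref{eq:e4} and Lemma \ref{lem:major}(iii), we can find
$w_1\ge M\sum_{j\ne{\rm id}}\gamma_{j,\eta}$ on $\calS$ with the following two
properties. First, $Bw_1$ is a constant $c_1$ with
$c_1\vol(K)<\varepsilon/2$. Second, the function
\[
e_0(s,x):=\big(|e(s,x)|-w_1(s)1_K(x)\big)_+,\qquad(s,x)\in\calS\times\calW,
\]
satisfies $\|e_0\|<\varepsilon/2$. Let $w_0\ge e_0$ be given by Lemma
\ref{lem:major}(ii), and put $w:=w_0+w_11_K$. Then $w\ge|e|$, and
\[
Bw(u,x)=c(x):=\int_\calS e_0(s,x)\,ds+c_11_K(x).
\]
Since $e_0\le|e|$, the function $c$ is locally integrable, and
$\int_Kc<\varepsilon$. Finally put $\nu':=w-e$. Then $0\le\nu'\le2w$, so
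$B\nu'\le2c$. By \eqref{eq:q}, $q+B\nu'=B\lambda_\eta+c-Be=B\nu+c$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

Let $n\ge2$. Take increasing compact sets $K_l\subset\calW$ whose interiors
cover $\calW$. By Lemma \ref{lem:major}(i) there is $\nu'_0\ge0$ on
$\calS\times\calW$, not depending on $x$, with $B\nu'_0=1$.

We define $\nu'_1,\nu'_2,\ldots$ recursively. As soon as $\nu'_a$ is defined,
write it as a sum $\sum_{b\ge1}\nu_{a,b}$ of nonnegative integrable functions.
At stage $l\ge1$, write $l=2^a(2b-1)$ with $a\ge0$ and $b\ge1$. Since $a<l$,
the function $\nu_{a,b}$ is already available. Apply Lemma \ref{lem:replace} to
it with $K=K_l$ and $\varepsilon=2^{-l}$, and denote the results by
$\Pi^{(l)}$, $q_l$, $\nu'_l$ and $c_l$.

Every pair $(a,b)$ is used exactly once. Summing \eqref{eq:replace} therefore
gives
\[
\sum_{l\ge1}q_l+\sum_{l\ge1}B\nu'_l=\sum_{a\ge0}B\nu'_a+\sum_{l\ge1}c_l .
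\]
The function $\sum_lc_l$ is locally integrable, because each $c_l$ is and
$\int_{K_l}c_l<2^{-l}$. Hence $\sum_{l\ge1}B\nu'_l\le2\sum_lc_l$ is finite
almost everywhere and can be cancelled. Thus $\Pi^0:=\sum_l\Pi^{(l)}$ has the
kernel
\begin{equation}
\label{eq:m0}
m^0(x):=1+\sum_{l\ge1}c_l(x),
\end{equation}
which does not depend on $u$. Tonelli's theorem applies to $\Pi^0$, since it is
a countable sum of finite measures.

Next we remove the exceptional null sets. Let $A$ and $\hat A$ be independent
copies of $A_1$. Define $\Pi_n$ as the image of the product of $\Pi^0$ and
their laws under $(g,A,\hat A)\mapsto A^{-1}\circ g\circ\hat A$, and put
\[
m_n(y):=\bbE[m^0(Ay)J_A(y)]\ \ge2^{-n}.
\]
By Lemma \ref{lem:smooth} and \eqref{eq:support}, for every compact
$K\subset\calW$ there are a compact $K'\subset\calW$ and a constant $C_K$ such
that, for all $h$,
\[
\sup_{y\in K}\bbE[|h(Ay)|J_A(y)]\le C_K\int_{K'}|h| .
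\]
Approximating $m^0$ in $L^1(K')$ by continuous functions shows that $m_n$ is
finite and continuous.

For every $u\in\calW$, the vector $\hat Au$ has a density. Since $\Pi^0$ has
the kernel \eqref{eq:m0}, the left side of \eqref{eq:a} equals
\[
\bbE\int\varphi(A^{-1}x)\,m^0(x)\,dx=\int\varphi(y)\,m_n(y)\,dy .
\]
This proves \eqref{eq:a}. The sets $\{g:gu\in K_l\}$ cover $G$ and have finite
measure, so $\Pi_n$ is $\sigma$-finite.

For \eqref{eq:b} we may assume, by monotone convergence, that $\varphi$ is
integrable. The function
$\hat\varphi(u):=\bbE[\varphi(\hat A^{-1}u)J_{\hat A^{-1}}(u)]$ has the same
integral as $\varphi$. Put
\[
D(y):=\int_G\hat\varphi(g^{-1}y)J_{g^{-1}}(y)\,\Pi^0(dg).
\]
The substitution $y=gu$ gives $\int_ED=(\int\varphi)\int_Em^0$ for every Borel
set $E\subseteq\calW$. Hence $D=m^0\int\varphi$ almost everywhere. By the chain
rule, the left side of \eqref{eq:b} is $\bbE[D(Ax)J_A(x)]$. Since $Ax$ has a
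density, this equals $m_n(x)\int\varphi$ for every $x\in\calW$.

Finally, let $n\ge1$ and let $h_1,h_2,\ldots$ be dense in $G$. The image of
$\Pi_n$ under $g\mapsto g\circ h_l$ satisfies \eqref{eq:a} and \eqref{eq:b}
with the same $m_n$. So does the mixture of these images with weights $2^{-l}$.
If $O\subseteq G$ is open and nonempty, the sets $Oh_l^{-1}$ cover $G$.
Therefore the mixture is positive on $O$. \qed

\section{Marginal equivalence}
\label{sec:ME}

Let $\Pi_\Theta$ be a $\sigma$-finite prior on $\Theta$, and combine the
sampling model \eqref{eq:model} with the prior $\Pi_\Theta\otimes\Pi_n$. The
joint density of $(x,\theta)$ with respect to $dx\,\Pi_\Theta(d\theta)$ is
\[
p(x,\theta\mid f):=\int_Gp(x\mid\theta,g;f)\,\Pi_n(dg).
\]

\begin{theorem}
\label{th:ME}
For every generator $f$, every $\theta\in\Theta$ and every $x\in\calX_*$,
\begin{equation}
\label{eq:ME}
p(x,\theta\mid f)=m_n(r(x))\,L(z(x)\mid\theta;f).
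\end{equation}
If $0<\int L(z(x)\mid\theta;f)\,\Pi_\Theta(d\theta)<\infty$, then the posterior
of $(\theta,g)$ is proper. Under it, $(\theta,u)=(\theta,g^{-1}x)$ has
distribution proportional to
\[
1(z(u)=z(x))\,f_\theta(u)\,du\,\Pi_\Theta(d\theta).
\]
\end{theorem}

\begin{proof}
Let $z=z(x)$, and for $u\in\calW$ write $u_z:=(u_{z_1},\ldots,u_{z_n})$. Then
$g^{-1}x=(g^{-1}r(x))_z$ and $J_{g^{-1}}(x)=J_{g^{-1}}(r(x))$. For measurable
$h\ge0$, apply \eqref{eq:b} at $r(x)$ to
$\varphi(u)=h(\theta,u_z)f_\theta(u_z)$. This gives
\[
\int_Gh(\theta,g^{-1}x)\,p(x\mid\theta,g;f)\,\Pi_n(dg)
=m_n(r(x))\int_{\{z(u)=z\}}h(\theta,u)f_\theta(u)\,du .
\]
Take $h=1$ for \eqref{eq:ME}. For the second assertion, integrate over $\theta$
and normalize.
\end{proof}

\begin{co}
\label{co:ME}
Under $\Pi_\Theta\otimes\Pi_n$, two generators give marginally equivalent
models if and only if they give the same distribution of the ranks for
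$\Pi_\Theta$-almost every $\theta$. In particular, a random sample of size $n$
has marginal density $m_n(r(x))/n!$, whatever its density $f_0$ is.
\end{co}

\begin{proof}
Use \eqref{eq:ME} and $0<m_n<\infty$. In a random sample every rank vector has
probability $1/n!$.
\end{proof}

\begin{example}
{\bf (Example \ref{ex:v}, continued.)}
When the radii are distinct, integrating \eqref{eq:v} against $\Pi_n$ gives
\[
p(y,\mu)=\frac{m_n(r(x))}{n!\,\omega_v^n}\prod_{i=1}^nv(y_i-\mu)^{-k},
\]
which does not involve $f_0$. For $n=1$ this is the kernel $v(y-\mu)^{-k}$ of
\cite[Theorem 1]{FOS95}, up to a constant.
\end{example}

We now show that the main features of $\Pi_n$ are forced. This remains true if
marginal densities need only be proportional, as in \cite{Kam14}. Say that a
nonzero $\sigma$-finite measure $\Pi$ on $G$ \emph{gives marginal equivalence
at size $n$} if there is a Borel function $m:\calW\to(0,\infty)$ such that, for
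every bounded density $f_0$ with compact support,
\begin{equation}
\label{eq:iid}
\int_G\prod_{i=1}^nf_0(g^{-1}(x_i))\,J_{g^{-1}}(x)\,\Pi(dg)
\end{equation}
equals a finite constant multiple of $m(x)$ for almost every $x\in\calW$.

\begin{theorem}
\label{th:converse}
Suppose $\Pi$ gives marginal equivalence at size $n$.

{\rm (i)} For almost every $u\in\calW$, the image of $\Pi$ under $g\mapsto gu$
is $c(u)m(x)\,dx$ for some $0<c(u)<\infty$.

{\rm (ii)} $\Pi(G)=\infty$, and $\Pi$ gives marginal equivalence at no other
size.
\end{theorem}

\begin{proof}
(i) Let $I_1<\cdots<I_n$ be disjoint compact intervals of positive length.
Insert $f_0=\sum_i\alpha_i1_{I_i}$, $\alpha_i>0$, in \eqref{eq:iid}; by
homogeneity there is no need to normalize. The result is a polynomial in
$\alpha$ whose coefficients are nonnegative and finite almost everywhere. Each
coefficient is a fixed linear combination of finitely many values of the
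polynomial, and so is a constant multiple of $m$. Since $g^{-1}x$ is
increasing, the coefficient of $\alpha_1\cdots\alpha_n$ is
$\int1_I(g^{-1}x)J_{g^{-1}}(x)\,\Pi(dg)$, where $I:=\prod_iI_i$. Integrating
over a Borel set $E\subseteq\calW$, we get
\[
\int_I\Pi\{g:gu\in E\}\,du=c_I\int_Em
\]
with $c_I<\infty$ independent of $E$. Fix $E_0$ with $0<\int_{E_0}m<\infty$,
and put $c(u):=\Pi\{g:gu\in E_0\}/\int_{E_0}m$. As $I$ is arbitrary, $c$ is
locally integrable, and for each $E$ with $\int_Em<\infty$ we have
$\Pi\{g:gu\in E\}=c(u)\int_Em$ for almost every $u$. Apply this to a countable
$\pi$-system of such sets that covers $\calW$ and generates its Borel sets.
This identifies the image measure, and $c(u)>0$ because $\Pi\ne0$.

(ii) It suffices to exclude two cases: that $\Pi$ gives marginal equivalence at
some size $1\le k<n$, and that $\Pi$ is finite. In the second case put $k=0$.
By Fubini's theorem, choose $u,u'\in\calW$ that satisfy (i) and differ only in
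the last coordinate, with $u_n<u'_n$. If $k\ge1$, choose them so that
$(u_1,\ldots,u_k)$ also satisfies (i) at size $k$. Then there is an event
\[
G_E:=\{g:(g(u_1),\ldots,g(u_k))\in E\}
\]
of finite positive measure; for $k=0$ take $G_E=G$. The images of $\Pi$ under
$g\mapsto gu$ and $g\mapsto gu'$ are proportional. Hence $g(u_n)$ and $g(u'_n)$
have the same distribution under the probability measure
$\Pi(\,\cdot\mid G_E)$. This is impossible, because
$\arctan g(u_n)<\arctan g(u'_n)$ for every $g$.
\end{proof}

\section{Examples}
\label{sec:examples}

The following three examples all use the same measure $\Pi_n$.

\subsection{Proportional hazards}

Suppose subject $j$ has cumulative hazard $w_j\Lambda(t)$, where
$w_j=\exp(\beta^Tv_j)$. Write
\[
\Lambda(t)=\exp\{g^{-1}(\log t)\},\qquad g\in G,
\]
so that the baseline hazard is smooth and positive on $(0,\infty)$. The study
ends at the $n$th failure, with $n$ fixed in advance. Subjects may be withdrawn
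at failure times, by a rule that does not involve the parameters. This covers
complete samples, Type~II censoring and progressive Type~II censoring.

Let subjects $j_1,\ldots,j_n$ fail at $t_1<\cdots<t_n$, and let $D_i$ be the
sum of $w_j$ over the subjects at risk just before $t_i$. With $t_0=0$ and
$\Lambda(0)=0$, the full likelihood is
\[
\mathcal L(\beta,g)=\prod_{i=1}^nw_{j_i}\Lambda'(t_i)
\exp\{-D_i(\Lambda(t_i)-\Lambda(t_{i-1}))\}.
\]
Put $x_i=\log t_i$ and $u_0=-\infty$. Then
$\mathcal L(\beta,g)=\varphi(g^{-1}x)J_{g^{-1}}(x)/\prod_it_i$, where
\[
\varphi(u)=\prod_{i=1}^nw_{j_i}e^{u_i}\exp\{-D_i(e^{u_i}-e^{u_{i-1}})\}.
\]
Taking the increments $e^{u_i}-e^{u_{i-1}}$ as variables gives
$\int_\calW\varphi=\prod_iw_{j_i}/D_i$. By \eqref{eq:b},
\[
\int_G\mathcal L(\beta,g)\,\Pi_n(dg)
=\frac{m_n(\log t_1,\ldots,\log t_n)}{t_1\cdots t_n}\,
\prod_{i=1}^n\frac{\exp(\beta^Tv_{j_i})}{D_i}.
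\]
The last product is Cox's partial likelihood. The factor before it is finite,
positive and free of $\beta$ and the covariates.

\subsection{Copulas}

Let $U$ be an $n\times k$ random matrix with density $f_\theta$. We observe the
matrix $X$ with columns $X_j=g_jU_j$, where $g_1,\ldots,g_k\in G$ are unknown.
Take the prior $\Pi_n^{\otimes k}$. Applying \eqref{eq:b} to one column at a
time, as in the proof of Theorem \ref{th:ME}, gives
\[
p(X,\theta\mid f)=\prod_{j=1}^km_n(r(X_j))\cdot
P_\theta\{z(U_j)=z(X_j)\text{ for all }j\}.
\]
If the rows of $U$ are independent $N(0,\Sigma)$ with $\Sigma$ a correlation
matrix, the last factor is the rank likelihood of Hoff \cite{Hof07} for
continuous data. The posterior of $\Sigma$ computed from it is therefore an
exact marginal posterior in the full model.

More generally, let $U$ have density
$(\det\Sigma)^{-n/2}\tilde f(\tr(U\Sigma^{-1}U^T))$, as in the principal
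component example of \cite{Kam14}. Then $U$ has the law of a random positive
multiple of the normal matrix above, so its ranks have the same distribution.
Marginal equivalence over $\tilde f$ thus persists when every variable is
measured on an unknown monotone scale.

\subsection{Nonparametric prediction}

Let $\Phi$ be the standard normal distribution function. Through
$F=\Phi\circ g^{-1}$, the measure $\Pi_n$ becomes a prior on distribution
functions with smooth positive densities. Let $x_{(1)}<\cdots<x_{(n)}$ be the
ordered values of a random sample from $F$. By Theorem \ref{th:ME}, the
posterior of $F$ is a countably additive probability measure for every
$x\in\calX_*$. Under it,
\begin{equation}
\label{eq:pivot}
(F(x_{(1)}),\ldots,F(x_{(n)}))
\end{equation}
is distributed as the order statistics of $n$ independent uniform variables.
Each spacing has mean $1/(n+1)$. With $x_{(0)}=-\infty$ and $x_{(n+1)}=\infty$,
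a new observation $y$ therefore satisfies
\[
P\{x_{(i)}<y<x_{(i+1)}\mid x\}=\frac1{n+1},\qquad i=0,\ldots,n.
\]
This is $A_{(n)}$. The impossibility results in \cite{Hil68} and \cite{DPSZ25}
concern probability measures and are not contradicted.

The vector \eqref{eq:pivot} has the same distribution in repeated sampling from
any continuous $F$. Hence every confidence statement defined by a fixed set of
values of \eqref{eq:pivot} has posterior probability exactly equal to its
coverage. Kolmogorov's confidence band, order-statistic intervals for quantiles
and order-statistic tolerance intervals are all of this form. This is a
nonparametric counterpart of the exact probability matching of right Haar
priors (Hora and Buehler \cite{HB66}).

\section{Concluding remarks}
\label{sec:remarks}

Marginal equivalence uses only one property of an invariant prior: it sends
every point of an orbit to the same measure. Theorem \ref{th:main} shows that
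this property can hold on a group with no Haar measure, and that the monotone
group has it at every sample size. By Theorem \ref{th:converse}, neither a
proper prior nor a single prior for two sample sizes is possible.

The construction gives no closed form for $\Pi_n$ or $m_n$, and we do not claim
uniqueness. In the model \eqref{eq:model} this does not affect the posterior of
$\theta$ or of $g^{-1}$ at the observations, which Theorem \ref{th:ME}
determines. That theorem does not determine the posterior of $g^{-1}$ between
the observations. Our results also do not cover ties or censoring between
failure times.

\end{document}
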